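\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\im}{im}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ins}[1]{\mathsf{#1}}
\newcommand{\es}{e_{\mathrm{start}}}
\newcommand{\el}{e_{\mathrm{loop}}}
\newcommand{\ema}{e_{\mathrm{main}}}

\begin{document}

\title{On the Linear Coding Capacity of Multiple-Unicast Networks and the Undecidability of Linear Rank Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear solvability of a network at a given rate can single out any finite or co-finite set of characteristics. We study the same question for the linear coding capacity, and for the linear rank inequalities used to bound it. We show that, for a fixed number $\nu$, the sets of prime characteristics in which a linear rank inequality with $\nu$ variables and integer coefficients fails are exactly the recursively enumerable sets. Over every field, it is undecidable whether such an inequality is valid. For every positive rational $\frac{k}{n}$ and every recursively enumerable set $S$ of primes, we construct a multiple-unicast network of routing capacity $\frac{k}{n}$ whose linear coding capacity over a finite field exceeds $\frac{k}{n}$ if and only if the characteristic lies in $S$. Hence it is undecidable whether linear coding beats routing. Finally, for any two disjoint recursively enumerable sets of primes, we construct a multiple-unicast network whose linear coding capacity is above $\frac{k}{n}$ on the first, below $\frac{k}{n}$ on the second, and equal to $\frac{k}{n}$ at every other prime. The margins depend on the prime.
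\end{abstract}

\section{Introduction}
Coding at intermediate nodes can raise the throughput of a network above that of routing \cite{acly}. In a multicast network, linear codes over any large enough field are optimal \cite{lyc}. For other demands the choice of field matters. The Fano and non-Fano networks are linearly solvable only in even and only in odd characteristic, respectively \cite{insuff}, and every finite or co-finite set of primes can be singled out in this way \cite{poly,raidey}. Das and Rai \cite{dr1} proved that this can be done by a multiple-unicast network at any prescribed rate $\frac{k}{n}$.

Behind these results lies the problem of finding the linear coding capacity in a given characteristic. Its upper bounds come from linear rank inequalities, that is, linear inequalities among the dimensions of sums of subspaces. Finite complete lists are known for four \cite{hrsv} and five \cite{five} subspaces. Some inequalities on more subspaces hold only in certain characteristics \cite{bkl,chardep}, and \cite{dr2} gives such inequalities for finite and co-finite sets of primes. It was recently shown that no finite list suffices once the number of subspaces is large enough \cite{nonpoly}. This leaves the possibility of an algorithm that tests any given inequality.

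Several neighbouring problems are known to be undecidable. K\"uhne and Yashfe proved this for multilinear \cite{ky1} and almost multilinear \cite{ky2} representability of matroids, and Li \cite{li} proved it for solvability by arbitrary network codes. Matroids can have an infinite multilinear characteristic set that omits zero \cite{kpy}, and a non-computable characteristic set over division rings \cite{skew}. These results concern exact constraints, and yield at most statements about \emph{conditional} inequalities. Unconditional \emph{information} inequalities were shown to be undecidable in \cite{bag}. That paper also gives index coding instances for which improving on a baseline is undecidable, but the improvement there is by non-linear codes. To our knowledge, the corresponding questions for unconditional linear rank inequalities and for linear codes over finite fields have remained open.

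In this paper we settle them, and we determine which sets of characteristics can occur. An integer linear rank inequality in a fixed number of variables can fail in exactly the characteristics of any recursively enumerable (r.e.) set of primes (Theorem~\ref{thm:ineq}). Validity is undecidable over every field (Corollary~\ref{cor:ineq}). The sets of primes for which a multiple-unicast network has linear coding capacity greater than $\frac{k}{n}$ are exactly the r.e.\ sets, even when its routing capacity is $\frac{k}{n}$ (Theorem~\ref{thm:net}). A second r.e.\ set, on which the capacity is less than $\frac{k}{n}$, can be prescribed at the same time (Theorem~\ref{thm:three}).

The main difficulty is to remove the conditions from a conditional inequality. One would like to add a large multiple of the constraint violations as a penalty. However, one violation can be reused at every step of a simulated computation, so the multiple appears to depend on the running time. We avoid this by making the simulation double the dimension of its working subspace at every second step. The damage done by the violations grows only linearly with time, and so its total relative effect is bounded in advance.

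The other ingredients have precedents. Encoding counter machines by relations is classical \cite{minsky,ks}. Approximate forms of the von Staudt construction appear in \cite{ky2,nonpoly}. Turning inequalities into coding problems with the help of masking messages goes back to \cite{chan} and is also used in \cite{bag}. We prove the versions that we need.

Section~\ref{sec2} fixes the definitions. Section~\ref{sec3} constructs the inequalities, and Section~\ref{sec4} turns them into networks. Section~\ref{sec5} treats two sets of primes, and Section~\ref{sec6} concludes.

\section{Preliminaries}\label{sec2}
A network is a finite directed acyclic multigraph. Each source generates one message and each terminal demands one message. The network is \emph{multiple-unicast} if every message is demanded by exactly one terminal. In a $(K,N)$ \emph{fractional linear solution} over a field $\F$, each message lies in $\F^K$, each edge carries a vector in $\F^N$ that is a linear function of the inputs of its tail, and each terminal recovers its demand. The \emph{linear coding capacity} $C_\F$ is the supremum of the rates $K/N$. The \emph{routing capacity} \cite{routing} is the same supremum over solutions in which nodes only copy symbols. A routing solution is a linear solution over every field.

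An \emph{arrangement} is a list $U=(U_1,\ldots,U_\nu)$ of subspaces of a finite-dimensional vector space. We write $H(U_A)=\dim\sum_{v\in A}U_v$, and juxtaposition inside $H$ denotes a sum of subspaces. The quantities $H(Y|Z)=H(YZ)-H(Z)$ and $I(Y;Z)=H(Y)-H(Y|Z)=\dim(Y\cap Z)$ are non-negative. A \emph{rank form} $L$ is a linear combination of the $H(U_A)$ with integer coefficients. The inequality $L\geq0$ is \emph{valid} over $\F$ if it holds for every arrangement over $\F$. Otherwise it \emph{fails} over $\F$.

A code or an arrangement over $\F_p$ extends to $\F_{p^d}$. One over $\F_{p^d}$ is also one over $\F_p$, with all dimensions multiplied by $d$. So for finite fields both capacity and validity depend only on the characteristic, and we write $C_p$ for $C_{\F_p}$.

A set is r.e.\ if some algorithm lists its elements. We fix a standard enumeration $S_0,S_1,\ldots$ of the r.e.\ sets of non-negative integers.

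\section{A linear rank inequality failing iff the characteristic belongs to a given recursively enumerable set}\label{sec3}

\subsection{Matrix relations which simulate a counter program.}
A \emph{program} has $r$ counters and finitely many states. One state, $\mathrm{start}$, is never re-entered. A \emph{configuration} $c=(s;m_1,\ldots,m_r)$ consists of a state and non-negative counter values. The initial configuration is $c_0=(\mathrm{start};0,\ldots,0)$. Each state $s$ carries one of the following instructions, which are executed over a field $\F$.
\begin{enumerate}
\item $\ins{inc}_i$: add $1$ to $m_i$ and go to $s'$.
\item $\ins{test}_i$: if $m_i=0$, go to $s'$. Otherwise subtract $1$ from $m_i$ and go to $s''$.
\item $\ins{char}$: if $m_1=0$ in $\F$, \emph{stop}. Otherwise go to $s'$.
\item $\ins{unit}$: if $m_1=0$ in $\F$, \emph{crash}. Otherwise go to $s'$.
\item $\ins{double}$: go to $s'$.
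\item $\ins{split}$: go to either $s'$ or $s''$. When $s'=s''$ we call this instruction $\ins{halve}$.
\end{enumerate}

To a program we attach non-commuting symbols: $e_s$ for each state, $u_i,d_i,z_i$ for each counter, and $h,w,a_0,a_1,b_0,b_1$. We also attach finitely many integer polynomials in these symbols, called \emph{relations}. With $[g,g']=gg'-g'g$, the \emph{global} relations are
\begin{IEEEeqnarray*}{l}
u_id_i+z_i-1,\qquad z_iu_i,\\
hu_1-u_1(h+1),\qquad hd_1-d_1(h-1),\\
{[g,d_i]},\ [g,z_i]\quad\text{for } g\in\{a_0,a_1\}\cup\{u_j,d_j:j\neq i\},\\
{[g,h]}\quad\text{for } g\in\{a_0,a_1\}\cup\{u_j,d_j:j\neq 1\}.
\end{IEEEeqnarray*}
The \emph{local} relations at a state $s$ are the products $fe_s$, where $f$ is listed below according to the instruction of $s$. Here $\alpha,\alpha'\in\{0,1\}$, and $\delta$ is the Kronecker symbol.
\begin{IEEEeqnarray*}{ll}
\ins{inc}_i:&(1-e_{s'})u_i,\quad d_iu_i-1\\
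\ins{test}_i:&(1-e_{s'})z_i,\quad(1-e_{s''})d_i\\
\ins{char}:&(1-e_{s'})h\\
\ins{unit}:&1-e_{s'},\quad wh-1\\
\ins{double}:\ &(1-e_{s'})a_\alpha,\quad b_\alpha a_{\alpha'}-\delta_{\alpha\alpha'}\\
\ins{split}:&(1-e_{s'})a_0,\ (1-e_{s''})a_1,\ b_0a_0+b_1a_1-1
\end{IEEEeqnarray*}
The state $\mathrm{start}$ has the further local relations $h\es$ and $(z_i-1)\es$ for all $i$.

An \emph{assignment} replaces every symbol by an arbitrary linear operator on a finite-dimensional $\F$-space $V$. Its \emph{defect} $\Delta$ is the sum of the ranks of all relations. For a configuration $c$, let $V(c)$ be the space of all $v\in\im e_s$ such that $hv=m_1v$ and, for every $i$,
\begin{equation}\label{eq:cert}
z_id_i^jv=0\ \ (0\leq j<m_i),\qquad z_id_i^{m_i}v=d_i^{m_i}v.
\end{equation}
Put $n(c)=\dim V(c)$ and $\epsilon(c)=(1+m_1+\cdots+m_r)\Delta$. Note that $n(c)\leq\rk e_s$.

\begin{lemma}\label{lem:step}
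For every assignment, $n(c_0)\geq\rk\es-\Delta$. For every configuration $c$ the following hold.
\begin{enumerate}
\item If $c$ passes to $c'$ by $\ins{inc}$, $\ins{test}$, $\ins{char}$ or $\ins{unit}$, then $n(c')\geq n(c)-\epsilon(c)$.
\item If $c$ passes to $c'$ by $\ins{double}$, then $n(c')\geq2(n(c)-\epsilon(c))$.
\item If $c$ has the successors $c',c''$ under $\ins{split}$, possibly equal, then $n(c')+n(c'')\geq n(c)-\epsilon(c)$.
\item If $c$ crashes, then $n(c)\leq\epsilon(c)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For a local relation $fe_s$, the restriction of $f$ to $\im e_s$ has rank equal to $\rk(fe_s)$. The first claim therefore follows from the further relations at $\mathrm{start}$.

Let $V^\circ$ be the space of all $v\in V(c)$ such that
\begin{itemize}
\item $fv=0$ for every local relation $fe_s$ at $s$, and
\item every global relation kills $v$ and kills $d_i^jv$ for all $i$ and $1\leq j\leq m_i$.
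\end{itemize}
Its codimension in $V(c)$ is at most $\epsilon(c)$. Let $v\in V^\circ$, and let $g$ be $a_0$, $a_1$, or one of $u_l,d_l$ with $l\neq i$. By induction on $j$ we have $d_i^jgv=gd_i^jv$ and $z_id_i^jgv=gz_id_i^jv$ for $j\leq m_i$. So $gv$ satisfies (\ref{eq:cert}) for counter $i$. The global relations also show that $u_1$ raises the $h$-eigenvalue of $v$ by one, that $d_1$ lowers it by one, and that the other $u_l,d_l,a_\alpha$ preserve it. In each case below, the local relations put the new vector in the image of $e_{s'}$ or $e_{s''}$, as required.

For $\ins{inc}_i$ we have $z_iu_iv=0$ and $d_iu_iv=v$. Hence $u_iv$ satisfies (\ref{eq:cert}) with $m_i+1$, and $u_i$ maps $V^\circ$ injectively into $V(c')$.

For $\ins{test}_i$ with $m_i=0$ we have $z_iv=v$, so $V^\circ\subseteq V(c')$. If $m_i>0$, then $d_iv$ satisfies (\ref{eq:cert}) with $m_i-1$, and $u_id_iv=v-z_iv=v$. So $d_i$ maps $V^\circ$ injectively into $V(c')$.

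For $\ins{char}$ and $\ins{unit}$ with $m_1\neq0$ in $\F$, the vector $hv$ is a non-zero scalar multiple of $v$, and $V^\circ\subseteq V(c')$. If $c$ crashes, then $v=whv=0$.

For $\ins{double}$, the map $(v_0,v_1)\mapsto a_0v_0+a_1v_1$ sends $V^\circ\oplus V^\circ$ into $V(c')$, and $b_\alpha$ recovers $v_\alpha$. For $\ins{split}$, the map $v\mapsto(a_0v,a_1v)$ sends $V^\circ$ into $V(c')\oplus V(c'')$, and $v=b_0a_0v+b_1a_1v$.
\end{IEEEproof}

We next build assignments from computations. A \emph{run} is a sequence $c_0,\ldots,c_T$ in which each configuration is a successor of the previous one. \emph{Weights} for it are positive integers $\omega_0,\ldots,\omega_T$ that double at each $\ins{double}$, halve at each $\ins{halve}$, and are otherwise unchanged. Cut the run into \emph{stages} $l=0,1,\ldots$ by starting a new stage after each $\ins{double}$ or $\ins{split}$. Let $\omega^{(l)}$ be the weight during stage $l$, and let $B_l$ be the largest counter value in stages $0,\ldots,l$.

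\begin{lemma}\label{lem:run}
For every weighted run over $\F$ there is an assignment over $\F$ with
\[
\dim V=\sum_l(B_l+1)^r\omega^{(l)},\qquad \rk\es=\omega_0,
\]
in which $\rk e_s$ is at most the total weight of the visits to $s$. Its defect is at most $\omega_T$ times the number of relations, and it is zero if $c_T$ stops.
\end{lemma}
\begin{IEEEproof}
Let $Q_l$ have as basis the vectors $\xi_m$ with $m\in\{0,\ldots,B_l\}^r$, so that $Q_l\subseteq Q_{l+1}$. Put $V=\bigoplus_lQ_l\otimes\F^{\omega^{(l)}}$. On $Q_l$, let $u_i$ and $d_i$ raise and lower $m_i$, giving zero when the index leaves the box. Let $z_i$ project onto the vectors with $m_i=0$. Let $h$ multiply $\xi_m$ by $m_1$. Let $w$ multiply it by $m_1^{-1}$ if $m_1\neq0$ in $\F$, and by zero otherwise.

From stage $l$ to stage $l+1$, let $a_\alpha$ be the inclusion $Q_l\to Q_{l+1}$ tensored with a map $a'_\alpha$. In the reverse direction, let $b_\alpha$ be the coordinate projection tensored with a map $b'_\alpha$. These maps depend on the instruction that ends stage $l$.
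\begin{itemize}
\item At $\ins{double}$, the $a'_\alpha$ are the two inclusions $\F^\omega\to\F^\omega\oplus\F^\omega$ and the $b'_\alpha$ are the two projections.
\item At $\ins{halve}$, the roles of inclusions and projections are exchanged.
\item At any other $\ins{split}$, $a'_\alpha=b'_\alpha=1$ for the branch taken, and both are zero for the other branch.
\end{itemize}
Set $a_\alpha=0$ on the last stage and $b_\alpha=0$ on the first. The inclusions $Q_l\to Q_{l+1}$ commute with $d_i,z_i$ and $h$, so all global relations vanish.

If $c_t$ lies in stage $l$ and has counters $m$, put $W_t=\xi_m\otimes\F^{\omega^{(l)}}$. Let $e_s$ be the coordinate projection onto the sum of those $W_t$ for which $c_t$ has state $s$. For $t<T$, each $f$ listed for the instruction of $c_t$ kills $W_t$, because that instruction carries $W_t$ into $W_{t+1}$ in the prescribed way. The further relations at $\mathrm{start}$ vanish as well. So every relation has rank at most $\dim W_T=\omega_T$. If $c_T$ stops, then $hW_T=0$ and every relation vanishes.
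\end{IEEEproof}

\subsection{A matrix rank inequality failing iff the program stops.}
We now fix one program $\mathcal{P}_1$. Its first part guesses an input, and its second part enumerates the set with that index.
\begin{enumerate}
\item The state $\mathrm{start}$ executes $\ins{test}_1$, with both branches leading to $\mathrm{loop}$.
\item The state $\mathrm{loop}$ executes $\ins{split}$, with successors $\mathrm{again}$ and $\mathrm{exit}$.
\item From $\mathrm{again}$, the program executes $\ins{inc}_1$, $\ins{inc}_2$, $\ins{double}$, $\ins{double}$ and returns to $\mathrm{loop}$.
\item The state $\mathrm{exit}$ executes $\ins{test}_1$. If the counter is zero, the program goes to $\mathrm{main}$. Otherwise it executes $\ins{halve}$ four times and returns to $\mathrm{exit}$.
\item From $(\mathrm{main};0,x,0,\ldots,0)$, the program enumerates $S_x$ and never returns to $\mathrm{main}$ or to the earlier states. It places each element found in counter $1$ and executes $\ins{char}$. It runs forever unless one of these instructions stops it. Every second instruction is $\ins{double}$, and the others are $\ins{inc}$, $\ins{test}$ or $\ins{char}$.
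\end{enumerate}
The last part exists because counter machines are universal \cite{minsky}. For an assignment and an integer $x\geq0$, put
\[
\Phi_x=4^{2x+1}\rk\ema+3\rk\el-3\cdot4^{x+1}\rk\es.
\]

\begin{lemma}\label{lem:matrix}
From $x$ one can compute an integer $\kappa_x$ such that the following hold for every field $\F$.
\begin{enumerate}
\item If no element of $S_x$ is zero in $\F$, then $\Phi_x+\kappa_x\Delta\geq0$ for every assignment over $\F$.
\item Otherwise, some assignment over $\F$ has $\Delta=0$ and $\Phi_x<0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Write $p_j=(\mathrm{loop};j,j,0,\ldots,0)$ and $q_j=(\mathrm{main};0,j,0,\ldots,0)$. Let $\lesssim$ denote an inequality up to an added multiple of $\Delta$, with a multiplier computable from $x$. For $j\leq x$, Lemma~\ref{lem:step} gives
\[
\rk\es\lesssim n(p_0),\qquad n(p_j)\lesssim16^jn(q_j)+\tfrac14n(p_{j+1}).
\]
Indeed, the branch $\mathrm{exit}$ from $p_j$ halves $4j$ times before reaching $q_j$, and the branch $\mathrm{again}$ doubles twice before reaching $p_{j+1}$. Hence
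\[
\rk\es\lesssim\sum_{j=0}^x4^jn(q_j)+4^{-x-1}n(p_{x+1}).
\]
Now use $n(p_{x+1})\leq\rk\el$, and $n(q_j)\leq\rk\ema$ for $j<x$. Since $\sum_{j<x}4^j<4^x/3$, we obtain
\begin{equation}\label{eq:select}
-\Phi_x\lesssim3\cdot4^{2x+1}n(q_x).
\end{equation}

Suppose no element of $S_x$ is zero in $\F$. Then the computation from $q_x$ is infinite. Let $n_t$ be the value of $n$ after $t$ steps, when the counters sum to at most $x+t$. The instructions executed at odd times are $\ins{double}$, so Lemma~\ref{lem:step} gives
\[
\frac{n_{t+1}}{2^{\lfloor(t+1)/2\rfloor}}\geq\frac{n_t-(1+x+t)\Delta}{2^{\lfloor t/2\rfloor}}.
\]
Since $n_t\leq\dim V$, the left side tends to zero. Summing over $t$,
\[
n(q_x)\leq\Delta\sum_{t\geq0}\frac{1+x+t}{2^{\lfloor t/2\rfloor}}=(4x+14)\Delta.
\]
Together with (\ref{eq:select}), this proves the first claim.

Suppose instead that some element of $S_x$ is zero in $\F$. The run through $p_0,\ldots,p_x$ and $q_x$ then stops. Give it the initial weight $4^x$. Its weight is $4^{x+j}$ at $p_j$ and $1$ at $q_x$. Lemma~\ref{lem:run} gives an assignment with $\Delta=0$, $\rk\es=4^x$, $\rk\ema\leq1$ and $3\rk\el<4^{2x+1}$. So $\Phi_x<(1+1-3)4^{2x+1}<0$.
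\end{IEEEproof}

\subsection{From matrices to subspaces.}
The next lemma is a quantitative von Staudt construction. It applies to any finite set of symbols and integer polynomial relations.

\begin{lemma}\label{lem:staudt}
From the symbols and relations one can compute an integer $\kappa$, a rank form $D$, and a rank form $R_g$ for each symbol $g$. Their variables include $X_1,X_2,X_3$. Over every field, $D\geq0$ is valid and the following hold.
\begin{enumerate}
\item For every assignment on a space $V$ there is an arrangement in $V^3$ with $H(X_1X_2X_3)=3\dim V$, $D=\Delta$, and $R_g=\rk g$ for all $g$.
\item For every arrangement there is an assignment on some space $V$ for which $\Delta$, $|H(X_1X_2X_3)-3\dim V|$ and all $|R_g-\rk g|$ are at most $\kappa D$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Write each relation as $\rho^+-\rho^-$ with non-negative coefficients. Add symbols $1$ and $0$, and add new symbols that compute all $\rho^\pm$ by \emph{gates} $c=ba$ and $c=a+b$. Add the gate $0=0+0$ and, for each relation, the gate $\rho^+=\rho^-\cdot1$. The \emph{error} of a gate is the rank of the difference of its two sides. Rank is subadditive, and $\rk(ba-b'a')\leq\rk(b-b')+\rk(a-a')$. So when the symbol $1$ is the identity, $\Delta$ is at most a computable multiple of the total error of the gates.

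Besides $X_1,X_2,X_3$, we use variables $g_{12},g_{13},g_{23}$ for each old or new symbol $g$, and a variable $T$ for each addition gate. The variable $g_{ij}$ has \emph{type} $(i,\{j\})$, and $T$ has type $(1,\{2,3\})$. Call an arrangement \emph{standard} if
\begin{itemize}
\item $X_1,X_2,X_3$ are the coordinate subspaces of some $V^3$,
\item each variable of type $(i,J)$ equals $\{v-\varphi v:v\in X_i\}$ for a linear map $\varphi:X_i\to X_J$, and
\item this map is the identity for $1_{12}$ and $1_{23}$.
\end{itemize}
We use the name $g_{ij}$ for the map as well.

Let $D_0$ be the sum of $H(X_1)+H(X_2)+H(X_3)-H(X_1X_2X_3)$ and, for each variable $Y$ of type $(i,J)$, the three terms
\[
H(Y|X_iX_J),\qquad H(X_i|YX_J),\qquad I(Y;X_J).
\]
For $Y=1_{12}$ and $Y=1_{23}$, include also the three terms with $i$ and $J$ interchanged. Then $D_0\geq0$, with equality on standard arrangements.

We claim that every arrangement can be made standard by adding or removing $O(D_0)$ dimensions in each variable, with computable constants. Each such change alters every joint dimension by $O(D_0)$. For $Y=1_{ij}$, the terms of $D_0$ give
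\[
H(X_i)-O(D_0)\leq H(Y)\leq H(X_j)+O(D_0),
\]
and likewise with $i,j$ interchanged. So the $X_i$ can be shrunk to independent subspaces of equal dimension. Next, for $Y$ of type $(i,J)$, intersect $Y$ with $X_i+X_J$ and pass to a complement of $Y\cap X_J$. The result is the graph of a map defined on a subspace of codimension $O(D_0)$ in $X_i$, and we extend this map to $X_i$. For $1_{12}$ and $1_{23}$, the kernel has dimension $O(D_0)$, and we alter the map on its kernel to make it invertible. Identifying the $X_i$ through these two isomorphisms proves the claim.

On a standard arrangement, the map $(v_1,v_2,v_3)\mapsto v_3+b_{23}(v_2+a_{12}v_1)$ has as kernel the sum of the subspaces $a_{12}$ and $b_{23}$. Hence
\begin{equation}\label{eq:mult}
H(c_{13}\,|\,a_{12}\,b_{23})=\rk(c_{13}-b_{23}a_{12}).
\end{equation}
In the same way, if $T=\{(v,-\varphi v,-\psi v):v\in V\}$, then
\begin{IEEEeqnarray}{rl}
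H(T\,|\,a_{12}X_3)&{}=\rk(\varphi-a_{12}),\IEEEnonumber\\
H(T\,|\,b_{13}X_2)&{}=\rk(\psi-b_{13}),\label{eq:add}\\
H(c_{13}\,|\,T\,1_{23})&{}=\rk(c_{13}-\varphi-\psi).\IEEEnonumber
\end{IEEEeqnarray}
Let $D_1$ be the sum of the following terms: the left side of (\ref{eq:mult}) for each product gate; the left sides of (\ref{eq:add}) for each addition gate; and $H(g_{13}|g_{12}1_{23})+H(g_{13}|1_{12}g_{23})$ for each symbol $g$. By (\ref{eq:mult}), the last two terms are the ranks of $g_{13}-g_{12}$ and $g_{13}-g_{23}$. Put $D=D_0+D_1$ and $R_g=H(g_{12}|X_1)$. On a standard arrangement, $R_g=\rk g_{12}$.

For the first claim of the lemma, evaluate the new symbols and take the corresponding standard arrangement. Only the gates $\rho^+=\rho^-\cdot1$ contribute to $D$, so $D=\Delta$.

For the second, pass to a nearby standard arrangement, on which $D_1$ is $O(D)$, and assign $g_{12}$ to $g$. Every gate then has error $O(D)$, and the stated bounds follow.
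\end{IEEEproof}

\begin{theorem}\label{thm:ineq}
There is an integer $\nu$ with the following property. From any $x$ one can compute a rank form $L_x$ in $\nu$ variables such that $L_x\geq0$ fails over a field $\F$ if and only if some element of $S_x$ is zero in $\F$.

Consequently, a set of primes is the set of characteristics of the finite fields over which some integer linear rank inequality fails if and only if it is r.e. Moreover, $\nu$ variables always suffice.
\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{lem:staudt} to the relations of $\mathcal{P}_1$. The resulting number $\nu$ of variables does not depend on $x$. Put
\begin{equation}\label{eq:L}
L_x=4^{2x+1}R_{\ema}+3R_{\el}-3\cdot4^{x+1}R_{\es}+\lambda_xD,
\end{equation}
where $\lambda_x=1+\kappa(\kappa_x+4^{2x+1}+3+3\cdot4^{x+1})$.

Suppose no element of $S_x$ is zero in $\F$. Given an arrangement, take the assignment from the second claim of Lemma~\ref{lem:staudt}. Then
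\begin{equation}\label{eq:LD}
L_x\geq\Phi_x+\kappa_x\Delta+D\geq D\geq0
\end{equation}
by Lemma~\ref{lem:matrix}. Otherwise, Lemma~\ref{lem:matrix} and the first claim of Lemma~\ref{lem:staudt} give an arrangement with $D=0$ and $L_x=\Phi_x<0$.

If $S_x$ consists of primes, then $L_x\geq0$ fails in characteristic $p$ exactly when $p\in S_x$. Conversely, the primes at which a given inequality fails can be listed by searching through all arrangements over all prime fields.
\end{IEEEproof}

\begin{corollary}\label{cor:ineq}
For every field $\F$, the set of integer linear rank inequalities in $\nu$ variables that are valid over $\F$ is not r.e. The same is true of the inequalities that are valid over all fields. In particular, validity is undecidable, and no sound and effective proof system derives all valid inequalities.
\end{corollary}
\begin{IEEEproof}
From a Turing machine one can compute an $x$ such that $S_x=\{0\}$ if the machine halts and $S_x=\emptyset$ otherwise. Then $L_x\geq0$ fails over every field in the first case, and is valid over every field in the second. The set of machines that do not halt is not r.e.
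\end{IEEEproof}

\section{A multiple-unicast network having linear coding capacity above $\frac{k}{n}$ iff the characteristic belongs to a given recursively enumerable set}\label{sec4}

\subsection{Network with priced links.}
Write a rank form, repeating terms if necessary, as
\[
L=\sum_{i\in\mathcal{I}}H(U_{A_i})-\sum_{j\in\mathcal{J}}H(U_{B_j}).
\]
Add the joint dimension of all variables to both sums. Both sums are then non-empty, and every variable lies in some $A_i$.

We first describe a network whose links have unlimited capacity but must be paid for. It has a message $x_j$ for each $j\in\mathcal{J}$, and a message $y_{v,i}$ for each $i\in\mathcal{I}$ and $v\in A_i$. Let $\gamma=|\mathcal{J}|+\sum_i|A_i|$ be the number of messages. The links are the following.
\begin{enumerate}
\item For each variable $v$, a link $M_v$ computed from all the $x_j$ and all the $y_{v,i}$ with this $v$. Its price is $|\{i:v\in A_i\}|$.
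\item For each $y_{v,i}$, a link $P_{v,i}$ computed from $y_{v,i}$.
\item For each $i$, a link $E_i$ computed from all the $x_j$.
\item For each $j$, a link $G_j$ computed from $x_j$.
\end{enumerate}
The last three kinds of link have price $1$. Each message is demanded by one terminal.
\begin{enumerate}
\setcounter{enumi}{4}
\item The terminal demanding $y_{v,i}$ receives $M_v$, $P_{v,i}$, $E_i$, and the messages $y_{v,i'}$ with $i'\neq i$.
\item The terminal demanding $x_j$ receives $G_j$, the links $M_v$ with $v\in B_j$, and all messages other than $x_j$.
\end{enumerate}
In a linear solution with messages in $\F^K$, we identify a link with the space of linear forms that it carries. The \emph{cost} $\Gamma$ is the sum over all links of price times dimension.

\begin{lemma}\label{lem:price}
Over every field the following hold.
\begin{enumerate}
\item Every arrangement $U$ in a space of dimension $K$ gives a solution of cost $\gamma K+L(U)$ in which all links have dimension at most $K$. The zero arrangement gives a routing solution.
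\item For every linear solution there is an arrangement $U$ with
\[
\Gamma\geq\gamma K+\sum_iH(U_{A_i})-\sum_j\min\{K,H(U_{B_j})\}.
\]
In particular, $\Gamma\geq\gamma K+L(U)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For the first claim, regard the $U_v$ as spaces of linear forms on $\F^K$, and put $x=\sum_jx_j$ and $\mu_v=\dim U_v$.
\begin{itemize}
\item $M_v$ carries a basis of $U_v$ evaluated at $x$, plus the sum over $i$ of the first $\mu_v$ symbols of $y_{v,i}$.
\item $P_{v,i}$ carries the other $K-\mu_v$ symbols of $y_{v,i}$.
\item $E_i$ carries a basis of $\sum_{v\in A_i}U_v$ evaluated at $x$.
\item $G_j$ carries a basis of a complement of $\sum_{v\in B_j}U_v$ evaluated at $x_j$.
\end{itemize}
Every terminal can cancel the terms it does not want and then decode. The links $M_v$ and $P_{v,i}$ together cost $K\sum_i|A_i|$, so the total is $\gamma K+L(U)$.

For the second claim, let $U_v$ be the space obtained from $M_v$ by setting all $y$-messages to zero. At the terminal demanding $x_j$, set all other messages to zero. This shows that $K\leq\dim G_j+H(U_{B_j})$, and hence
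\begin{equation}\label{eq:G}
\dim G_j\geq K-\min\{K,H(U_{B_j})\}.
\end{equation}
At the terminal demanding $y_{v,i}$, set the other $y$-messages to zero, and let $M'$ be what remains of $M_v$. The space $M'+P_{v,i}+E_i$ contains all forms in $y_{v,i}$. It therefore also contains $U_v$, so
\[
K+H(U_v|E_i)\leq\dim M_v+\dim P_{v,i}.
\]
Summing over $v\in A_i$ gives
\begin{equation}\label{eq:E}
H(U_{A_i})\leq\dim E_i+\sum_{v\in A_i}(\dim M_v+\dim P_{v,i}-K).
\end{equation}
The claim is the sum of (\ref{eq:G}) over $j$ and (\ref{eq:E}) over $i$.
\end{IEEEproof}

\subsection{Network with unit capacity edges.}
Given $L$ and a positive integer $\beta$, we construct an ordinary multiple-unicast network $\mathcal{N}(L,\beta)$. The capacity that a link leaves unused will serve additional sessions. A \emph{wide connection} means $\beta+2$ parallel edges.
\begin{enumerate}
\item A \emph{toll} is a pair of new nodes joined by two parallel edges. Replace each link of price $\pi$ by $\pi$ tolls in series, with a wide connection from the head of each toll to the tail of the next. Let $\theta$ be the total number of tolls.
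\item Deliver the inputs of each link to the tail of its first toll. Deliver the head of its last toll to the terminals that receive the link. Deliver to each terminal the messages that it receives directly. All of these use wide connections.
\item The \emph{pool} is a pair of new nodes joined by $\beta$ parallel edges.
\item For each toll, add two \emph{private} messages. Their sources have wide connections to the tail of that toll and to the tail of the pool. Their two terminals have wide connections from the head of that toll and from the head of the pool.
\end{enumerate}

\begin{lemma}\label{lem:toll}
Over every field $\F$ the following hold.
\begin{enumerate}
\item Every $(K,N)$ linear solution of $\mathcal{N}(L,\beta)$ gives a solution of the priced network, with messages in $\F^K$, whose cost satisfies
\[
2\theta K+\Gamma\leq(2\theta+\beta)N.
\]
\item Suppose the priced network has a solution with messages in $\F^K$, cost $\Gamma$, and links of dimension at most $K$. If $\Gamma<\beta K$, then $C_\F>1$. If $\Gamma\geq\beta K$, then $C_\F\geq\beta K/\Gamma$. A routing solution with $\Gamma=\beta K$ gives a routing solution of rate $1$.
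\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Consider a $(K,N)$ solution. Let $T_\tau$ be the space of forms carried by toll $\tau$, and let $o_\tau$ be its dimension after all private messages are set to zero. This substitution gives a solution of the priced network, with each link read from its last toll. The dimension of a link is at most $o_\tau$ for each of its tolls, so $\Gamma\leq\sum_\tau o_\tau$.

Let $\mathcal{W}$ be the space of forms in the private messages, and let $\Pi\subseteq\mathcal{W}$ be the space carried by the pool. The forms in the two private messages of $\tau$ lie in $T_\tau+\Pi$. They therefore lie in $(T_\tau\cap\mathcal{W})+\Pi$. Since $\dim(T_\tau\cap\mathcal{W})=\dim T_\tau-o_\tau\leq2N-o_\tau$, we get
\[
2\theta K=\dim\mathcal{W}\leq\sum_\tau(2N-o_\tau)+\beta N.
\]
This proves the first claim.

For the second, let $2N\geq K$. A toll on a link of dimension $o$ forwards the link and fills its remaining space with private symbols. The other $\max\{0,o+2K-2N\}$ private symbols go through the pool. Repeating the given solution multiplies $K$ and $\Gamma$ by the same arbitrarily large factor.

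If $\Gamma<\beta K$, take $N=K-1$. The pool must carry $\Gamma+2\theta$ symbols, which is at most $\beta N$ after enough repetitions. If $\Gamma\geq\beta K$, take $N=\lceil\Gamma/\beta\rceil\geq K$. The pool must carry at most $\Gamma\leq\beta N$ symbols, and the rate tends to $\beta K/\Gamma$. Neither construction introduces any further coding.
\end{IEEEproof}

The passage to other rates follows the copying idea of \cite{dr1}.

\begin{lemma}\label{lem:scale}
From a multiple-unicast network one can compute another whose routing capacity, and whose linear coding capacity over every field, are those of the first multiplied by $\frac{k}{n}$.
\end{lemma}
\begin{IEEEproof}
Let the network have edge set $E$, so that its capacities are at most $|E|$. Replace each edge by $k$ parallel edges and each session by $n$ sessions. Join each new source to the old source node, and the old terminal node to each new terminal, by $k|E|$ parallel edges. A $(K,N)$ solution of the new network gives an $(nK,kN)$ solution of the old one. Repeating a $(K,N)$ solution of the old network $kn$ times gives a $(kK,nN)$ solution of the new one. Both operations preserve routing.
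\end{IEEEproof}

\begin{theorem}\label{thm:net}
Let $\frac{k}{n}$ be a positive rational number and $S$ an r.e.\ set of primes. From $k$, $n$ and an index of $S$ one can compute a multiple-unicast network of routing capacity $\frac{k}{n}$ such that
\[
C_p>\tfrac{k}{n}\ \text{ for }p\in S,\qquad C_p=\tfrac{k}{n}\ \text{ for }p\notin S.
\]
Conversely, for every network the set $\{p:C_p>\frac{k}{n}\}$ is r.e.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:scale} we may take $\frac{k}{n}=1$. Let $S=S_x$, and consider $\mathcal{N}(L_x,\gamma)$. The zero arrangement gives a routing solution of rate $1$.

If $L_x\geq0$ is valid over $\F$, then every solution of the priced network has $\Gamma\geq\gamma K$ by Lemma~\ref{lem:price}. So $C_\F\leq1$ by Lemma~\ref{lem:toll}. If $L_x\geq0$ fails over $\F$, the same lemmas give a solution with $\Gamma<\gamma K$, and so $C_\F>1$. Theorem~\ref{thm:ineq} now gives the claims about $C_p$.

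No prime is zero in $\mathbb{Q}$, so $C_\mathbb{Q}=1$. Routing solutions are linear over $\mathbb{Q}$, and hence the routing capacity is $1$.

For the converse, search through all fractional linear codes over all prime fields.
\end{IEEEproof}

\begin{corollary}\label{cor:net}
For each finite field $\F$, it is undecidable whether the linear coding capacity over $\F$ of a given multiple-unicast network exceeds its routing capacity. It is also undecidable whether this happens over some finite field.
\end{corollary}
\begin{IEEEproof}
In Theorem~\ref{thm:net}, let $S$ be the set of all primes if a given machine halts, and the empty set otherwise.
\end{IEEEproof}

\section{A multiple-unicast network having linear coding capacity above and below $\frac{k}{n}$ on two given sets of primes}\label{sec5}
A program that halves instead of doubling can be simulated in a space whose dimension is proportional to its initial weight. We can therefore force such a program to run on a fixed fraction of the space, and a crash will then cost a positive amount of rate.

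\begin{theorem}\label{thm:three}
Let $\frac{k}{n}$ be a positive rational number, and let $S^+$ and $S^-$ be disjoint r.e.\ sets of primes. There is a multiple-unicast network with $C_p>\frac{k}{n}$ for $p\in S^+$, $C_p<\frac{k}{n}$ for $p\in S^-$, and $C_p=\frac{k}{n}$ for every other prime $p$.
\end{theorem}
\begin{IEEEproof}
Again take $\frac{k}{n}=1$. Let $\mathcal{P}_2$ be a program that enumerates both sets. It executes $\ins{char}$ on each element of $S^+$ and $\ins{unit}$ on each element of $S^-$, with the element in counter $1$. Every second instruction is $\ins{halve}$, and all remaining instructions are $\ins{inc}$ or $\ins{test}$. Over $\F_p$, the program stops if $p\in S^+$, crashes if $p\in S^-$, and otherwise runs forever.

In a run of $\mathcal{P}_2$ we have $B_l\leq l+1$ and $\omega^{(l)}=2^{-l}\omega_0$. Fix an integer $\sigma\geq\sum_{l\geq0}(l+2)^r2^{-l}$. The assignments of Lemma~\ref{lem:run} then satisfy $\omega_0\leq\dim V\leq\sigma\omega_0$. Add to the relations of $\mathcal{P}_2$ the relation
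\begin{equation}\label{eq:fill}
1-\sum_{j=1}^{\sigma}f_j\,\es\,f'_j,
\end{equation}
with new symbols $f_j,f'_j$. It can be made to vanish whenever $\dim V\leq\sigma\rk\es$. Write $\Delta_2$ for the defect of the enlarged system. It has three properties.
\begin{enumerate}
\item If $p\in S^+$, some assignment with $V\neq0$ has $\Delta_2=0$. This is Lemma~\ref{lem:run}.
\item If $p\notin S^+\cup S^-$, there are assignments with $\Delta_2/\dim V$ arbitrarily small. Apply Lemma~\ref{lem:run} to long runs, for which $\omega_T=2^{-\lfloor T/2\rfloor}\omega_0$.
\item If $p\in S^-$, there is a constant $\sigma_p$ such that $\dim V\leq\sigma_p\Delta_2$ for all assignments. Indeed, Lemma~\ref{lem:step}, applied along the finite run to the crash, bounds $\rk\es$ by a multiple of $\Delta_2$. Also $\dim V\leq\sigma\rk\es+\Delta_2$ by (\ref{eq:fill}).
\end{enumerate}

Let $S^+=S_x$. Apply Lemma~\ref{lem:staudt} to the union of this system and that of $\mathcal{P}_1$, written in disjoint sets of symbols. Define $L'$ by formula (\ref{eq:L}), using the symbols of $\mathcal{P}_1$ and the $D$ and $\kappa$ of the union. As in (\ref{eq:LD}), $L'\geq D\geq0$ is valid for $p\notin S^+$. Put $Z=H(X_1X_2X_3)$ and $L=L'-Z$, listing $Z$ as one of the negative terms of $L$. We show that $\mathcal{N}(L,\gamma-1)$ has the required capacities.

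Let $p\notin S^+$. By Lemma~\ref{lem:price}, every solution of the priced network satisfies
\[
\Gamma\geq\gamma K+L'-\min\{K,Z\}\geq(\gamma-1)K
\]
for some arrangement. So $C_p\leq1$ by Lemma~\ref{lem:toll}.

If $p\in S^-$, then property 3 and Lemma~\ref{lem:staudt} give a constant $0<\eta_p\leq1$ with $L'\geq D\geq\eta_pZ$. Hence $\Gamma\geq(\gamma-1+\eta_p)K$, and
\[
C_p\leq\frac{2\theta+\gamma-1}{2\theta+\gamma-1+\eta_p}<1.
\]

For the lower bounds, take an assignment for the union on a space $V$, and put $K=3\dim V$. Lemmas~\ref{lem:staudt} and~\ref{lem:price} give a solution of cost
\[
\Gamma=(\gamma-1)K+\Phi_x+\lambda_x\Delta.
\]
If $p\notin S^+\cup S^-$, use property 2 for $\mathcal{P}_2$. For $\mathcal{P}_1$, set every $z_i$ to the identity and all other symbols to zero, which satisfies its relations and gives $\Phi_x=0$. Then $\Gamma/K$ comes arbitrarily close to $\gamma-1$, so $C_p=1$ by Lemma~\ref{lem:toll}.

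If $p\in S^+$, take direct sums of copies of the assignments from property 1 and from Lemma~\ref{lem:matrix}, so that both act on spaces of the same dimension. Then $\Delta=0$ and $\Phi_x<0$. So $\Gamma<(\gamma-1)K$, and $C_p>1$.
\end{IEEEproof}

\section{Conclusion}\label{sec6}
The finite and co-finite sets are only the simplest of the sets of characteristics that linear coding capacity can distinguish. The primes at which an integer linear rank inequality fails, and the primes at which a multiple-unicast network has linear coding capacity above a given rational rate, can form any r.e.\ set and no other. As a result, no algorithm decides whether a linear rank inequality is valid, or whether linear coding over a finite field improves on routing.

Our results have three limits. The margins in Theorems~\ref{thm:net} and~\ref{thm:three} depend on the prime, so we have not shown that $C_p$ is impossible to approximate, or that it can fail to converge as $p$ grows. We do not know whether the set $\{p:C_p<\frac{k}{n}\}$ is always r.e. We have also not tried to minimize $\nu$, which must be at least six by \cite{five}.

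\end{document}
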